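# DUALITY FOR NON-LIPSCHITZ SPECTRAL FUNCTIONS AND SEMISTABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Hermitian matrices, the conjugate of a convex spectral function $f\circ\lambda$ is $f^*\circ\lambda$, an identity that underlies duality in semidefinite programming. On general real or complex matrices, the spectral abscissa and radius are not convex, and their conjugates carry almost no information. We show that the dual problem built from $f^*\circ\lambda$ nevertheless determines the homology of the primal sublevel sets. For finite, convex, permutation-invariant $f$ (conjugation-invariant in the real case), this yields an exact formula for the infimum of $f\circ\lambda$ over a closed convex set. More is true for closed convex $f$ that depend only on the real parts of the eigenvalues, and not only on their sum. The dual problem is then posed on matrices with real spectrum, and the primal and dual sublevel sets have isomorphic integral cohomology with compact supports, up to a fixed shift in degree. No constraint qualification is needed. In particular, a semistable program has a dual program, in which an affine matrix function must have real, positive eigenvalues. The dual determines the number of bounded components of every primal sublevel set, and the optimal value when these sets are bounded.

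## 1. Introduction

Let $\mathbf F$ be $\mathbf R$ or $\mathbf C$, let $n\ge2$, and write $\mathbf M^n$ for the $n\times n$ matrices over $\mathbf F$, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The vector $\lambda(X)\in\mathbf C^n$ lists the eigenvalues of $X$ in decreasing lexicographic order. A *spectral function* is a composition $f\circ\lambda$ with $f$ permutation-invariant. The main examples are the spectral abscissa $\alpha=\max_j\operatorname{Re}\lambda_j$ and the spectral radius $\rho=\max_j|\lambda_j|$.

On the subspace $\mathbf H^n$ of Hermitian matrices, such functions have a complete duality theory. If $g$ is closed, proper, convex and permutation-invariant on $\mathbf R^n$, then $g\circ\lambda$ is closed and convex on $\mathbf H^n$, and its Fenchel conjugate is

$$(g\circ\lambda)^*=g^*\circ\lambda\quad\text{on }\mathbf H^n \tag{1.1}$$

[Dav57, Lew96]. Burke and Overton [BO01] began the subdifferential analysis of spectral functions on all complex matrices. They also introduced *semistable programs*, the non-Hermitian counterpart of semidefinite programs, and showed that a local minimizer has a "dual matrix" with real, nonnegative eigenvalues. This paper asks whether there is a dual *problem* behind that matrix, and what it says about the primal problem.

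At first sight there is none. A finite spectral function is constant on the nilpotent matrices, so its conjugate is $+\infty$ except at multiples of $I$. One may write down the formal Fenchel pair

$$p(X)=f(\lambda(X))+h(X),\qquad q(Y)=-f^*(\lambda(Y))-h^*(-Y), \tag{1.2}$$

with $f$ and $h$ convex, but even weak duality fails (Section 7).

We show that duality survives as a statement about homology. In Section 3, for finite $f$ and for $h$ continuous on its domain, we compute the homology of $\{p<t\}$ from the diagonalizable matrices in $\{q\ge t\}$. For complex matrices and semialgebraic data, one consequence is the identity of Euler characteristics

$$\chi\{X:p(X)<t\}+\chi_c\{Y\text{ diagonalizable}:q(Y)\ge t\}=1. \tag{1.3}$$

In convex analysis, the corresponding identity says that exactly one of two convex sets is nonempty.

Our main result, Theorem 6.1, concerns $f=g\circ\operatorname{Re}$, where $g$ may take the value $+\infty$ and is not a function of the sum of its arguments alone. We restrict $q$ to a set $\mathcal Q$ of strictly feasible matrices with real spectrum, and prove that

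$$H_c^k\{X:p(X)\le t\}\cong H_c^{k+\nu-\kappa}\{Y\in\mathcal Q:q(Y)\le t\}\quad\text{for all }k,t, \tag{1.4}$$

where $\nu$ and $\kappa$ are explicit dimensions. To see why this is a form of strong duality, consider a convex problem with compact sublevel sets and a strictly feasible dual. The primal set then has nonzero cohomology exactly when $t\ge\min p$. The dual set is a relatively open convex set with the convex piece $\{q>t\}$ removed. It has nonzero cohomology exactly when nothing is removed, that is, when $t\ge\sup q$. So for such problems (1.4) says that there is no duality gap. For non-Hermitian problems it also records spurious components and higher cycles, at every level.

Earlier dual descriptions of nonsymmetric eigenvalue problems [OW88, BO01, BLO01, GO14, BE15] are local: they concern subgradients and optimality conditions. Abstract extensions of (1.1), such as [BBC25], rest on an inequality $\langle X,Y\rangle\le\langle\lambda(X),\lambda(Y)\rangle$, which is false on $\mathbf M^n$. In [CDRS25], topology is used to prove that convex relaxations are tight. The closest precedent we know is the computation of the homology of a system of quadratic inequalities from the dual family of quadratic forms, by Agrachev and Lerario [AL12].

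The double projection in Section 6 is borrowed from the Fourier–Sato transform [KS90, §3.7]. For complex matrices and rational coefficients, our statements were suggested by the role of the Fourier transform in Springer theory [Bry86], which the proofs do not use.

We now fix notation. The cone of positive definite matrices is $\mathbf P^n$. Its dimension $N$ is $n^2$ if $\mathbf F=\mathbf C$ and $n(n+1)/2$ if $\mathbf F=\mathbf R$. We write $\operatorname{He}X=(X+X^*)/2$ and $e=(1,\dots,1)$, and we follow [Roc70] for convex analysis.

All coefficients are integers. Singular homology is $H_*$, and reduced homology is $\tilde H_*$, with $\tilde H_{-1}(\emptyset)=\mathbf Z$. Alexander–Spanier cohomology is $H^*$. Its version with compact supports, $H^*_c$, is applied only to locally closed subsets of Euclidean spaces. We call such a set *negligible* if all its groups $H_c^k$ vanish. The empty set and half-open intervals are negligible. We use four standard facts [Spa66, Chap. 6; Bre97; KS90, Chap. II].

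- **(T1)** If $B$ is closed in $A$, there is a natural exact sequence $\cdots\to H^k_c(A\setminus B)\to H^k_c(A)\to H_c^k(B)\to\cdots$. Hence removing a negligible open or closed subset does not change $H_c^*$. Also, $H_c^{k+1}(A\times\mathbf R)\cong H^k_c(A)$, and an increasing union of relatively open negligible sets is negligible.
- **(T2)** If all fibers of a continuous map $A\to B$ are negligible, so is $A$. A proper surjection with contractible fibers induces an isomorphism on $H^*_c$.
- **(T3)** If $B$ is closed in an oriented $d$-manifold $M$, then $H^k_c(B)\cong H_{d-k}(M,M\setminus B)$.
- **(T4)** If $B\subseteq A$ are compact, then $H^*_c(A\setminus B)\cong H^*(A,B)$. This is the direct limit of $H^*(U,V)$ over pairs of open neighborhoods of $(A,B)$ in the ambient space.

## 2. Changes of Inner Product

For $P\in\mathbf P^n$, put

$$X_P=P^{1/2}XP^{-1/2},\qquad Y^P=P^{-1/2}YP^{1/2}.$$

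Then $\langle X_P,Y^P\rangle=\langle X,Y\rangle$ and $Y^P=Y_{P^{-1}}$. Up to unitary similarity, $X_P$ equals $TXT^{-1}$ for any $T$ with $T^*T=P$. Equivalently, it is the matrix of $X$ in a basis that is orthonormal for the inner product $u^*Pv$.

A subset of $\mathbf P^n$ is *geodesically convex* if, together with $P$ and $Q$, it contains

$$P\#_sQ=P^{1/2}(P^{-1/2}QP^{-1/2})^sP^{1/2},\qquad 0\le s\le1.$$

We call $\Phi$ *admissible* if it is a closed proper convex function on the complex $n\times n$ matrices (even when $\mathbf F=\mathbf R$) that is invariant under unitary similarity. The next lemma is of a familiar type; compare [KN79].

**Lemma 2.1.** *If $\Phi$ is admissible, $H$ is Hermitian and $0\le s\le1$, then*

$$\Phi(e^{sH}Xe^{-sH})\le\max\{\Phi(X),\Phi(e^HXe^{-H})\}.$$

*Hence each set $\{P:\Phi(X_P)<c\}$ is geodesically convex.*

*Proof.* The function $Z(\zeta)=e^{\zeta H}Xe^{-\zeta H}$ is holomorphic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$, and $\Phi(Z(\zeta))$ depends only on $\operatorname{Re}\zeta$. For every affine minorant $a$ of $\Phi$, the function $a\circ Z$ is bounded and harmonic. Apply the maximum principle and take the supremum over $a$. For the last claim, note that $P\#_sQ=T_s^*T_s$, where $T_s=e^{sH}P^{1/2}$ and $e^{2H}=P^{-1/2}QP^{-1/2}$. QED

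**Lemma 2.2.** *Let $A$ be a subset of a Euclidean space, let $\mathcal G\subseteq\mathbf P^n$, and let $W\subseteq A\times\mathcal G$ project onto both factors. Suppose that each slice $\{a:(a,P)\in W\}$ is open in $A$, and that each slice $\{P:(a,P)\in W\}$ is geodesically convex. Then $W$ contains the graph of a continuous map $A\to\mathcal G$. If, in addition, the first slices are convex and the second are open, then $A$ and $\mathcal G$ are homotopy equivalent.*

*Proof.* Choose a locally finite partition of unity $\psi_1,\psi_2,\dots$ on $A$ and points $P_j$ such that $(a,P_j)\in W$ whenever $\psi_j(a)>0$. Put $s_j=\psi_j/\max_i\psi_i$, and define

$$Q_0=I,\qquad Q_j(a)=Q_{j-1}(a)\#_{s_j(a)}P_j.$$

Locally this sequence of continuous maps is eventually constant, so it has a continuous limit $Q$. From the first index with $s_j(a)=1$ onward, we have $(a,Q_j(a))\in W$. Thus $W$ contains the graph of $Q$, and the homotopy $(a,P)\mapsto(a,P\#_sQ(a))$ retracts $W$ onto it. So $W\simeq A$. Under the additional hypotheses, the same argument with line segments gives $W\simeq\mathcal G$. QED

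We shall use two elementary facts about normal matrices. First, by Birkhoff's theorem, the diagonal of a normal matrix is a convex combination of permutations of its eigenvalue vector. Second, by the real or complex Jordan form, the closure of every similarity class in $\mathbf M^n$ contains a normal matrix. Therefore, if $\Phi$ is finite and admissible, and $\Phi\ge f\circ\lambda$ with equality at normal matrices, then

$$f(\lambda(X))=\inf_{P\in\mathbf P^n}\Phi(X_P). \tag{2.1}$$

For the spectral abscissa, this is Lyapunov's classical characterization.

## 3. A Duality Theorem for Finite Convex Functions

In this section, $f:\mathbf C^n\to\mathbf R$ is convex and permutation-invariant, with $f(\bar z)=f(z)$ if $\mathbf F=\mathbf R$. The function $h$ on $\mathbf M^n$ is closed, proper, convex and continuous relative to its domain. We define $p$ and $q$ by (1.2). For complex $X$, put

$$\Phi(X)=\max_{U\text{ unitary}}f(\operatorname{diag}(U^*XU)).$$

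This function is finite and admissible, so $\Phi^*$ is admissible and grows superlinearly. If $\mathbf F=\mathbf R$, then $\Phi(\bar X)=\Phi(X)$. By averaging, the supremum defining $\Phi^*(Y)$ for real $Y$ may then be taken over real $X$.

**Lemma 3.1.** *We have $\Phi\ge f\circ\lambda$ and $\Phi^*\ge f^*\circ\lambda$, with equality in both at normal matrices.*

*Proof.* The first inequality follows from the Schur form, and its equality case from Birkhoff's theorem. For the second we may take $Y$ triangular, and then

$$\Phi^*(Y)\ge\sup_z\{\langle\operatorname{Diag}z,Y\rangle-f(z)\}=f^*(\operatorname{diag}Y).$$

If $Y$ is diagonal, the reverse inequality follows from $\Phi(X)\ge f(\operatorname{diag}X)$. QED

The following lemma is proved in Appendix A.

**Lemma 3.2.** *Let $\Psi$ be admissible with bounded sublevel sets, let $Y\in\mathbf M^n$, and let $c\in\mathbf R$. Then $\{P\in\mathbf P^n:\Psi(Y_P)\le c,\ Y_P\text{ not normal}\}$ is negligible.*

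**Theorem 3.3.** *For $t\in\mathbf R$, let*

$$\Delta_t=\{(Y,P)\in\mathbf M^n\times\mathbf P^n: q(Y)\ge t,\ Y^P\text{ normal}\}.$$

*Then $\tilde H_k\{p<t\}\cong H_c^{N-1-k}(\Delta_t)$ for every $k$.*

*Proof.* Since $\Phi$ is finite, Fenchel's theorem [Roc70, Theorem 31.1] gives

$$v(P):=\inf_X\{\Phi(X_P)+h(X)\}=\max_Y\{-\Phi^*(Y^P)-h^*(-Y)\}. \tag{3.1}$$

Let $\mathcal G$ be the open set $\{v<t\}$. By (2.1) and Lemma 2.1, we may apply Lemma 2.2 to $\{(X,P):\Phi(X_P)+h(X)<t\}$. This gives $\{p<t\}\simeq\mathcal G$. As $\mathbf P^n$ is contractible, (T3) yields

$$\tilde H_k\{p<t\}\cong H_{k+1}(\mathbf P^n,\mathcal G)\cong H_c^{N-1-k}(\mathbf P^n\setminus\mathcal G).$$

By (3.1), the closed set

$$\mathcal E=\{(Y,P):\Phi^*(Y^P)+h^*(-Y)\le-t\}$$

projects onto $\mathbf P^n\setminus\mathcal G$ with convex fibers. The projection is proper, because $\Phi^*$ grows superlinearly and $h^*$ has an affine minorant. By (T2), it induces an isomorphism on $H^*_c$.

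By Lemma 3.1, $\Delta_t$ is the closed subset of $\mathcal E$ on which $Y^P$ is normal. By Lemma 3.2, the fiber of $\mathcal E\setminus\Delta_t$ over each $Y$ is negligible. So (T2) and (T1) show that restriction $H^*_c(\mathcal E)\to H^*_c(\Delta_t)$ is an isomorphism. QED

**Corollary 3.4.** *We have*

$$\inf_X p(X)=\inf_{P\in\mathbf P^n}\ \sup\{q(Y):Y^P\text{ normal}\}.$$

*Moreover, some normal matrix $Y$ satisfies $q(Y)\ge\inf p$.*

*Proof.* The supremum is at most $v(P)$, and $\inf v=\inf p$ by (2.1). For the remaining claims we may assume that $t=\inf p$ is finite. Then $\mathcal G=\emptyset$, so the proper projection $\Delta_t\to\mathbf P^n$ induces an isomorphism from $H^N_c(\mathbf P^n)=\mathbf Z$. By (T3), $H^N_c$ vanishes on every closed subset of $\mathbf P^n$ other than $\mathbf P^n$. The projection is therefore onto, which proves the formula. Taking $P=I$ gives the last claim. QED

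For example, for any real subspace $L$ of $\mathbf M^n$,

$$\inf_{X\in X_0+L}\rho(X)=\inf_{P}\ \max\Big\{\langle X_0,Y\rangle:Y\in L^\perp,\ Y^P\text{ normal},\ \sum_j|\lambda_j(Y)|\le1\Big\}.$$

Below, $\chi$ is the homological Euler characteristic, and $\chi_c$ is the alternating count of cells in a semialgebraic cell decomposition.

**Corollary 3.5.** *Let $\mathbf F=\mathbf C$.*

(a) *If $f$ and $h$ are semialgebraic, then* (1.3) *holds.*

(b) *Let $m=\dim\operatorname{dom}h^*$. If $\{p<t\}$ is nonempty, its reduced homology vanishes in degrees $k\le 2n-4-m$. In particular, the strict sublevel sets of $f\circ\lambda$ on an affine subspace of real codimension at most $2n-4$ are connected.*

*Proof.* The set $\{P:Y^P\text{ normal}\}$ is empty unless $Y$ is diagonalizable. In that case it is an open cell of dimension $\sum m_j^2$, where the $m_j$ are the eigenvalue multiplicities, since one chooses an inner product on each eigenspace. This dimension has the parity of $N=n^2$. Part (a) now follows from Theorem 3.3 and the multiplicativity of $\chi_c$ over fibers [vdD98, Chap. 4].

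For (b), no scalar $Y$ occurs in $\Delta_t$, since otherwise $\mathcal G=\emptyset$. For nonscalar $Y$ we have $\sum m_j^2\le N-2n+2$. So $\Delta_t$ lies in a semialgebraic set of dimension at most $m+N-2n+2$, and its cohomology vanishes above that degree. QED

## 4. Matrices with Real Spectrum

For functions of the real parts of the eigenvalues, the auxiliary variable $P$ can be eliminated. Let

$$\mathcal R=\{Y\in\mathbf M^n:\lambda(Y)\in\mathbf R^n\},\qquad \mathbf H_P=\{Y:Y^P\in\mathbf H^n\}=\{Y:YP=PY^*\}.$$

The subspaces $\mathbf H_P$ cover only the diagonalizable matrices in the closed set $\mathcal R$. We need to push all of $\mathcal R$ into them continuously. The device is related to the quasi-symmetrizers used for hyperbolic systems [DS98].

**Lemma 4.1.** *The space $\mathbf M^n$ is the direct sum of $\mathbf H_P$ and the skew-Hermitian matrices. The associated projection $\Pi_P$ onto $\mathbf H_P$ is continuous in $P$, and preserves the trace of matrices in $\mathcal R$. For every $\epsilon>0$ there is a continuous map $P_\epsilon:\mathcal R\to\mathbf P^n$ such that*

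$$\|Y-\Pi_{P_\epsilon(Y)}Y\|<\epsilon\quad\text{for all }Y\in\mathcal R.$$

*Proof.* Put $R=Y^P-(Y^P)^*$. For skew-Hermitian $E$, we have $Y-E\in\mathbf H_P$ if and only if $EP+PE=P^{1/2}RP^{1/2}$. In an orthonormal eigenbasis of $P$, with eigenvalues $p_j$, the unique solution is

$$E_{jk}=\frac{\sqrt{p_jp_k}}{p_j+p_k}R_{jk}.$$

It is skew-Hermitian, and $\|E\|\le\|R\|/2$. As the solution of a nonsingular linear system, it is continuous in $P$. If $Y\in\mathcal R$, then $\operatorname{tr}E$ is both real and imaginary, hence zero.

The function $Z\mapsto\|Z-Z^*\|$ is admissible, and its infimum over the similarity class of any $Y\in\mathcal R$ is zero. Lemmas 2.1 and 2.2, applied with $P^{-1}$ in place of $P$, give a continuous choice of $P$ with $\|R\|<\epsilon$. QED

**Lemma 4.2.** *For every $H\in\mathbf H^n$, the set $\{Y\in\mathcal R:\operatorname{He}Y=H,\ Y\ne H\}$ is negligible.*

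*Proof.* The set $A=\{Y\in\mathcal R:\operatorname{He}Y=H\}$ is compact, because on it

$$0\le\operatorname{Re}\operatorname{tr}Y^2=\|H\|^2-\|Y-H\|^2.$$

Let $U$ be an open neighborhood of $A$. For small $\epsilon$, the inclusion $A\to U$ is homotopic, along segments, to

$$Y\mapsto\Pi_{P_\epsilon(Y)}Y=\Pi_{P_\epsilon(Y)}H.$$

This map factors through the map $P\mapsto\Pi_PH$ from the contractible space $\mathbf P^n$ into $A$. By (T4), $A$ has the cohomology of a point, so $H^*(A,\{H\})=0$. QED

## 5. Conjugacy for Functions of the Real Parts

From now on, $g:\mathbf R^n\to(-\infty,+\infty]$ is closed, proper, convex and permutation-invariant, and **is not a function of $x_1+\dots+x_n$ alone**. Put

$$F=g\circ\operatorname{Re}\lambda,\qquad D=\operatorname{ri}\operatorname{dom}g^*,\qquad\mathcal D=\{Y\in\mathcal R:\lambda(Y)\in D\}.$$

The function $F$ is lower semicontinuous, and $g^*\circ\lambda$ is continuous on $\mathcal D$.

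By our assumption, $\operatorname{dom}g^*$ contains a nonconstant vector, together with its permutations. The affine hull of $D$ is therefore either $\mathbf R^n$ or a hyperplane $\{y:\sum y_j=c\}$. We set $\nu=N$ in the first case and $\nu=N-1$ in the second. The set $\mathcal D\cap\mathbf H^n$ is convex and relatively open, of dimension $\nu$.

For $X\in\mathbf M^n$ and $t\in\mathbf R$, split $\mathcal D$ into

$$\mathcal D^+=\{Y\in\mathcal D:\langle X,Y\rangle-g^*(\lambda(Y))>t\}\quad\text{and}\quad\mathcal D^-=\mathcal D\setminus\mathcal D^+.$$

For Hermitian $X$, formula (1.1) says that $F(X)\le t$ exactly when $\mathcal D^+\cap\mathbf H^n$ is *empty*. The next theorem shows that, for arbitrary $X$, this happens exactly when $\mathcal D^+$ is *negligible*.

**Theorem 5.1.**

(a) *The set $\mathcal D\setminus\mathbf H^n$ is negligible. Hence $H_c^*(\mathcal D)\cong H^*_c(\mathbf R^\nu)$.*

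(b) *If $F(X)>t$, then $\mathcal D^-$ is negligible.*

(c) *If $F(X)\le t$, then $\mathcal D^+$ is negligible.*

To control these sets at infinity, we homogenize. Let $K\subseteq\mathbf R^{n+2}$ be the closed convex cone generated by $\{(y,1,s):s\ge g^*(y)\}$. By [Roc70, Corollary 6.8.1 and Lemma 7.3],

$$\operatorname{ri}K=\{\tau(y,1,s):\tau>0,\ y\in D,\ s>g^*(y)\}.$$

By averaging over permutations, this set contains a point $(c_0e,1,s_0)$. Define

$$\mathcal V=\{(Y,\tau,s):Y\in\mathcal R,\ (\lambda(Y),\tau,s)\in\operatorname{span}K\},\qquad z_0=(c_0I,1,s_0).$$

The span condition is either vacuous or the equation $\operatorname{tr}Y=c\tau$. For $z=(Y,\tau,s)\in\mathcal V$, put

$$\delta(z)=\max\{r:(\lambda(Y),\tau,s)-r(c_0e,1,s_0)\in K\}.$$

The right side is a finite concave function on $\operatorname{span}K$, so $\delta$ is continuous. It is positively homogeneous, it satisfies $\delta(z+rz_0)=\delta(z)+r$, and

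$$\{\delta>0\}=\{\tau(Y,1,s):\tau>0,\ Y\in\mathcal D,\ s>g^*(\lambda(Y))\}. \tag{5.1}$$

Let $\mathcal V_P$ be the vector space of all $z\in\mathcal V$ with $Y\in\mathbf H_P$, and let $K_P=\mathcal V_P\cap\{\delta\ge0\}$. Then $K_P$ is the closed cone generated by the points $(Y,1,s)$ with $Y\in\mathbf H_P$ and $s\ge g^*(\lambda(Y))$. By (1.1) it is convex, so $\delta$ is superadditive on $\mathcal V_P$.

In this section we use the admissible function $\Phi(X)=g(\lambda(\operatorname{He}X))$. The Schur form and Birkhoff's theorem give $\Phi\ge F$, with equality at normal matrices. Let $K_P^\circ$ be the polar of $K_P$ in $\mathbf M^n\times\mathbf R^2$. For $b>0$, formula (1.1) gives

$$(X',-a,-b)\in K_P^\circ\iff b\,\Phi(X'_P/b)\le a. \tag{5.2}$$

Put $\xi=(X,-t,-1)$ and $\ell(z)=\langle\xi,z\rangle$. As for any closed convex cone,

$$\operatorname{dist}(\xi,K_P^\circ)=\max\{\ell(z):z\in K_P,\ \|z\|\le1\}. \tag{5.3}$$

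Finally, let $S$ be the compact set of unit vectors in $\mathcal V$, let

$$\tilde S=\{(z,P)\in S\times\mathbf P^n:z\in\mathcal V_P\},$$

and let $\pi:\tilde S\to S$ be the projection. The map $Y\mapsto Y^P$ identifies $\mathcal V_P$ with $\mathcal V_I$. So $\tilde S$ is homeomorphic to the product of a sphere with $\mathbf P^n$, and is an orientable manifold. The next lemma transfers vanishing from $\tilde S$ to the singular space $S$.

**Lemma 5.2.** *Let $B\subseteq A\subseteq S$ be compact. For small $\eta>0$, let $B_\eta\subseteq A_\eta$ be open subsets of $S$ such that:*

(i) *any pair of neighborhoods of $(A,B)$ contains $(A_\eta,B_\eta)$ for all small $\eta$;*

(ii) *for each $\eta$, there are continuous maps $(A,B)\to(A_\eta,B_\eta)$ arbitrarily close to the identity;*

(iii) $H_*(\pi^{-1}A_\eta,\pi^{-1}B_\eta)=0$.

*Then $A\setminus B$ is negligible.*

*Proof.* Send $(Y,\tau,s)\in S$ to the normalization of $(\Pi_PY,\tau,s)$, paired with $P=P_\epsilon(Y)$. By Lemma 4.1, this gives continuous maps $\sigma:S\to\tilde S$ with $\pi\sigma$ arbitrarily close to the identity.

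Given open neighborhoods $(U,V)$ of $(A,B)$, choose $\eta$ by (i), then a map $\theta$ by (ii), and then $\sigma$. If the approximations are close enough, $\pi\sigma\theta$ maps $(A,B)$ into $(A_\eta,B_\eta)$ and is homotopic in $(U,V)$ to the inclusion. Thus $H^*(U,V)\to H^*(A,B)$ factors through the cohomology of the pair of manifolds in (iii), which is zero. Now apply (T4). QED

*Proof of Theorem 5.1.* (a) On $\mathcal V\setminus\mathcal V_I$, the map $(Y,\tau,s)\mapsto(\operatorname{He}Y,\tau,s)$ has negligible fibers, by Lemma 4.2. So $\mathcal V\setminus\mathcal V_I$ is negligible. The map

$$z\mapsto z+(\log\delta(z)-\delta(z))z_0$$

is a homeomorphism of $\{\delta>0\}\setminus\mathcal V_I$ onto it. By (5.1), the domain of this map is homeomorphic to $(\mathcal D\setminus\mathbf H^n)\times\mathbf R^2$.

(b) We apply Lemma 5.2 to the following subsets of $S$:

$$A=\{\ell\le0\},\quad B=A\cap\{\delta\le0\},\quad A_\eta=\{\ell<\eta\},\quad B_\eta=A_\eta\cap\{\delta<0\}.$$

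Condition (i) holds by compactness. For (ii), normalize $z-rz_0$ with $r>0$ small.

By lower semicontinuity, there is $\gamma>0$ such that $b>0$ and $bF(X'/b)>a$ for all $(X',-a,-b)$ within $2\gamma$ of $\xi$. By (5.2), none of these points lies in any $K^\circ_P$. By (5.3), each $K_P$ therefore contains a unit vector with $\ell\ge2\gamma$. Adding a small multiple of $z_0$ gives $w\in\mathcal V_P$ with

$$\delta(w)>0,\qquad\ell(w)>\gamma\|w\|.$$

These conditions are open, and convex on each $\mathcal V_P$. A partition of unity thus gives a continuous choice $w(P)$.

Let $\eta\le\gamma$. Both $K_P$ and $\Gamma=\{z:\ell(z)\ge\eta\|z\|\}$ are convex cones containing $w(P)$. So if $z$ lies outside one of them, then so does $z-rw(P)$ for all $r\ge0$. In particular, this vector is nonzero. Normalizing it defines a homotopy of the pair $(\pi^{-1}A_\eta,\pi^{-1}B_\eta)$ into itself. Since

$$\delta(z-rw(P))\le\delta(z)-r\,\delta(w(P)),$$

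the homotopy carries every compact subset of $\pi^{-1}A_\eta$ into $\pi^{-1}B_\eta$ for large $r$. This proves (iii).

Hence $A\setminus B$ is negligible. By (5.1), it is homeomorphic to

$$\{(Y,s):Y\in\mathcal D,\ s>g^*(\lambda(Y)),\ s\ge\langle X,Y\rangle-t\}.$$

Over the open set $\mathcal D^+$, the fibers of this set are closed half-lines. The part over $\mathcal D^-$ is homeomorphic to $\mathcal D^-\times\mathbf R$. So $\mathcal D^-$ is negligible.

(c) Suppose first that $g$ is finite and $F(X)<t$. This time take $A=A_\eta=S$ and

$$B=\{\delta\le0\}\cup\{\ell\le0\},\qquad B_\eta=\{\delta<0\}\cup\{\ell<\eta\}.$$

Conditions (i) and (ii) hold as before. Consider the closed set

$$Z=\tilde S\setminus\pi^{-1}B_\eta=\{(z,P):z\in K_P\cap\Gamma,\ \|z\|=1\}.$$

Its projection to $\mathbf P^n$ is proper. Each nonempty fiber is the set of unit vectors in a pointed closed convex cone, hence contractible. By (5.3), the fiber is empty exactly over

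$$\mathcal G=\{P:\operatorname{dist}(\xi,K_P^\circ)<\eta\}.$$

Let $\mathcal B$ be the open ball of radius $\eta$ about $\xi$. As $F$ is continuous, for small $\eta$ all $(X',-a,-b)\in\mathcal B$ satisfy $b>0$ and $bF(X'/b)<a$. The subset of $\mathcal B\times\mathbf P^n$ defined by

$$b\,\Phi(X'_P/b)<a$$

is open. It projects onto $\mathcal B$ by (2.1), and onto $\mathcal G$ by (5.2), since $a$ can be increased slightly within $\mathcal B$. Its slices in $\mathcal B$ are convex, and its slices in $\mathbf P^n$ are geodesically convex. By Lemma 2.2, $\mathcal G$ is contractible.

So $\mathbf P^n\setminus\mathcal G$ is negligible by (T3), and $Z$ is negligible by (T2). Applying (T3) in $\tilde S$ gives (iii). Thus

$$A\setminus B\cong\{(Y,s):Y\in\mathcal D,\ g^*(\lambda(Y))<s<\langle X,Y\rangle-t\}\cong\mathcal D^+\times\mathbf R$$

is negligible.

In general, let $g_j$ be the conjugate of the restriction of $g^*$ to the ball $\|y\|\le j$. For large $j$, the function $g_j$ is finite, satisfies our assumptions, and is at most $g$. The case just proved, for $g_j$ and $t+1/j$, shows that

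$$\{Y\in\mathcal D:\|\lambda(Y)\|<j,\ \langle X,Y\rangle-g^*(\lambda(Y))>t+1/j\}$$

is negligible. These open subsets increase to $\mathcal D^+$, and (T1) completes the proof. QED

## 6. The Duality Theorem for Functions of the Real Parts

Let $g$, $\mathcal D$ and $\nu$ be as in Section 5. Let $h$ be any closed proper convex function on $\mathbf M^n$, and let $\kappa$ be the real codimension of $\operatorname{dom}h^*$. Put

$$p(X)=g(\operatorname{Re}\lambda(X))+h(X),\qquad q(Y)=-g^*(\lambda(Y))-h^*(-Y),$$

$$\mathcal Q=\{Y\in\mathcal D:-Y\in\operatorname{ri}\operatorname{dom}h^*\}.$$

**Theorem 6.1.** *Let $\Sigma_t=\{X:p(X)\le t\}$ and $\mathcal Q_t=\{Y\in\mathcal Q:q(Y)\le t\}$. For all $k\in\mathbf Z$ and $t\in\mathbf R$,*

$$H^k_c(\Sigma_t)\cong H_c^{k+\nu-\kappa}(\mathcal Q_t).$$

*These isomorphisms commute with restriction from level $t$ to any lower level.*

*Proof.* We compute in two ways the cohomology of the sublevel set of the Lagrangian,

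$$W=\{(X,Y)\in\mathbf M^n\times\mathcal D:h(X)+\langle X,Y\rangle-g^*(\lambda(Y))\le t\},$$

which is closed in $\mathbf M^n\times\mathcal D$.

First project to $X$. Let $W'=W\cap(\Sigma_t\times\mathcal D)$, and consider the closed inclusions

$$W\supseteq W'\subseteq\Sigma_t\times\mathcal D\supseteq\Sigma_t\times(\mathcal D\cap\mathbf H^n).$$

Over each $X\in\operatorname{dom}h$, the three complements have negligible fibers. This follows from parts (b), (c) and (a) of Theorem 5.1 respectively, at level $t-h(X)$. Over other $X$ the fibers are empty. By (T2) and (T1),

$$H_c^{k+\nu}(W)\cong H^k_c(\Sigma_t). \tag{6.1}$$

Now project to $Y$. The fiber of $W$ is a sublevel set of the closed convex function $h+\langle\cdot,Y\rangle$. If it is nonempty, then by [Roc70, Theorems 8.7 and 13.3] its recession cone is

$$\{Z:\langle Z,Y'+Y\rangle\le0\text{ for all }Y'\in\operatorname{dom}h^*\}.$$

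Suppose that $Y\notin\mathcal Q$. By proper separation, this cone contains some $Z$ but not $-Z$. Every line parallel to $Z$ then meets the fiber in a closed half-line or not at all, so the fiber is negligible.

The set $\mathcal Q$ is open in the closed subset $\{Y\in\mathcal D:-Y\in\operatorname{aff}\operatorname{dom}h^*\}$ of $\mathcal D$. Two applications of (T1) and (T2) therefore show that $W$ has the same groups $H^*_c$ as its part $W_{\mathcal Q}$ over $\mathcal Q$.

Let $L$ be the $\kappa$-dimensional subspace of directions orthogonal to $\operatorname{aff}\operatorname{dom}h^*$. For $Y\in\mathcal Q$, the function $h+\langle\cdot,Y\rangle$ is invariant under translation by $L$. Hence $W_{\mathcal Q}\cong L\times W''$, where $W''$ is the subset on which $X\in L^\perp$.

Let $Y$ range over a compact subset of $\mathcal Q$. There are $r>0$ and $c$ such that $h^*(Z-Y)\le c$ for all $Z\in L^\perp$ with $\|Z\|\le r$. Thus

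$$h(X)+\langle X,Y\rangle\ge r\|X\|-c\quad\text{for }X\in L^\perp.$$

So the projection $W''\to\mathcal Q$ is proper, and the infimum $-h^*(-Y)$ of the left side is attained. The fiber over $Y$ is convex, and it is nonempty exactly when $q(Y)\le t$. By (T2),

$$H^{j+\kappa}_c(W)\cong H^j_c(\mathcal Q_t). \tag{6.2}$$

Combine (6.1) and (6.2). Every map used commutes with lowering $t$. QED

**Corollary 6.2.** *If $g$ and $h$ are semialgebraic, the number of bounded components of $\Sigma_t$ is the rank of $H_c^{\nu-\kappa}(\mathcal Q_t)$. For general $g$ and $h$ as above, if all the sets $\Sigma_t$ are bounded, then*

$$\inf p=\inf\{t:H^{\nu-\kappa}_c(\mathcal Q_t)\ne0\}.$$

*If, in addition, $\nu=\kappa$ and all the sets $\mathcal Q_t$ are compact, then $\inf p=\inf_{\mathcal Q}q$.*

*Proof.* The group $H^0_c$ consists of the locally constant integer-valued functions with compact support. QED

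## 7. The Spectral Abscissa

For $g=\max$, the set $\mathcal D$ consists of the matrices with real, positive eigenvalues summing to one, and $\nu=N-1$. When $\mathbf F=\mathbf C$, its closure is the subdifferential $\partial\alpha(0)$ found in [BO01, Corollary 8.5]. Taking $h$ to be the indicator of an affine subspace in Theorem 6.1, we obtain:

**Corollary 7.1.** *For every $X_0\in\mathbf M^n$, every real subspace $L$, and all $k$ and $t$,*

$$H_c^k\{X\in X_0+L:\alpha(X)\le t\}\cong H_c^{k+N-1-\dim L}\{Y\in L^\perp\cap\mathcal D:\langle X_0,Y\rangle\le t\}.$$

In both of the following examples, $\mathbf F=\mathbf R$ and $n=2$, so $N=3$.

**Example.** Consider the line

$$X(x)=\begin{bmatrix}-x&1\\x&-x\end{bmatrix},\qquad\alpha(X(x))=\sqrt{\max\{x,0\}}-x.$$

This function has a non-Lipschitz local minimum with value $0$ and a local maximum with value $1/4$, and it is unbounded below. So $\Sigma_t$ is a closed half-line, together with a separate compact interval exactly when $0\le t<1/4$. The dual set consists of

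$$Y=\begin{bmatrix}\frac12+a&w\\1&\frac12-a\end{bmatrix},\qquad0\le a^2+w<\tfrac14,$$

with objective $w$. It is homeomorphic to $\mathbf R\times[0,1)$, hence negligible. Its subset $\{w>t\}$ is negligible for $t<0$, an open disc for $0\le t<1/4$, and empty for $t\ge1/4$. So $H^1_c(\mathcal Q_t)=\mathbf Z$ exactly when $0\le t<1/4$, as predicted.

The edge $a^2+w=0$ consists of defective matrices, and the edge $a^2+w=1/4$ of singular ones. Deleting the first edge, or adding the second, would make the corollary false.

**Example.** Fix $c\in\mathbf R^2$ with $0<\|c\|<1$, and consider the plane

$$X(x)=(c^Tx)I+\begin{bmatrix}x_1&x_2+1\\x_2-1&-x_1\end{bmatrix},\qquad\alpha(X(x))=c^Tx+\sqrt{\max\{\|x\|^2-1,0\}}.$$

The minimum value is $-\|c\|$. The dual set consists of

$$Y=\frac12\begin{bmatrix}1-c_1&w-c_2\\-w-c_2&1+c_1\end{bmatrix},\qquad|w|\le\|c\|,$$

with objective $w$. Weak duality fails, since the dual maximum is $\|c\|$. Here $\nu=\kappa=2$, and the primal minimum equals the dual *minimum*, as Corollary 6.2 requires.

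## 8. Semistable Programming

Let $C,A_1,\dots,A_m\in\mathbf M^n$, with the $A_j$ linearly independent over $\mathbf R$, and let $b\in\mathbf R^m$. The semistable program of [BO01, Section 10] minimizes $\langle C,X\rangle$ subject to $\langle A_j,X\rangle=b_j$ and $\alpha(-X)\le0$. Its sublevel sets are

$$\Sigma_t=\{X:\langle A_j,X\rangle=b_j\ (1\le j\le m),\ \ \alpha(-X)\le0,\ \ \langle C,X\rangle\le t\}.$$

We define the *dual program* to have objective $b^Ty$ and sublevel sets

$$\Theta_t=\Big\{y\in\mathbf R^m:C-\sum_jy_jA_j\text{ has only real, positive eigenvalues},\ \ b^Ty\le t\Big\}.$$

Let $N'$ be the dimension of the skew-Hermitian matrices, namely $n^2$ if $\mathbf F=\mathbf C$ and $n(n-1)/2$ if $\mathbf F=\mathbf R$.

**Theorem 8.1.** *(Duality) For all $k$ and $t$, compatibly with lowering $t$,*

$$H_c^k(\Sigma_t)\cong H_c^{k+m-N'}(\Theta_t).$$

*In particular, the rank of $H^{m-N'}_c(\Theta_t)$ is the number of bounded components of $\Sigma_t$. If the program is feasible and its sublevel sets are bounded, its optimal value is the least $t$ for which this group is nonzero.*

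*Proof.* In Theorem 6.1, let $g$ be the indicator of $\mathbf R^n_+$, and let $h$ be $\langle C,\cdot\rangle$ plus the indicator of the linear constraints. Then $\nu=N$, and $\mathcal D$ consists of the matrices with real, negative eigenvalues. The conjugate $h^*$ is finite exactly at the matrices $C-\sum y_jA_j$, where it equals $-b^Ty$. So $\kappa=N+N'-m$, and the map $y\mapsto\sum y_jA_j-C$ identifies $\Theta_t$ with $\mathcal Q_t$. QED

For Hermitian data, $\Theta_t$ is a sublevel set of the strictly feasible region of the usual dual semidefinite program. In general, suppose that the Fritz John conditions of [BO01, Theorem 10.2] hold at $X$ with objective multiplier one. The dual matrix is then $C-\sum y_jA_j$, and it satisfies our dual constraint with "nonnegative" in place of "positive". Complementarity [BO01, Theorem 10.3] gives $b^Ty=\langle C,X\rangle$.

The dual has only $m$ variables. This gives an analogue of Barvinok's bound for sets defined by few quadratic inequalities [Bar97].

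**Corollary 8.2.** *The group $H^k_c(\Sigma_t)$ vanishes unless $N'-m\le k\le N'$. For $m\ge1$, the sum of the ranks of these groups is at most $(cn^3)^m$, where $c$ is an absolute constant.*

*Proof.* The first claim holds because $\Theta_t\subseteq\mathbf R^m$. For the second, put $Y=C-\sum y_jA_j$ and write $\Theta_t=A\setminus B$. Here $A$ is defined like $\Theta_t$ but with nonnegative eigenvalues, and $B=A\cap\{\det Y=0\}$.

By Hermite's criterion, $Y$ has real spectrum exactly when its characteristic polynomial is real and the Hankel matrix $(\operatorname{Re}\operatorname{tr}Y^{i+j})_{0\le i,j<n}$ is positive semidefinite. The latter means that its $n$ sums of principal minors are nonnegative. Real eigenvalues are nonnegative exactly when their elementary symmetric functions are. So $A$ and $B$ are defined by weak polynomial inequalities in $y$ whose degrees sum to $O(n^3)$.

Let $\mathcal B$ be a large closed ball. By the conic structure of semialgebraic sets at infinity, $H^*_c(A)\cong H^*(A\cap\mathcal B,A\cap\partial\mathcal B)$, and likewise for $B$. Milnor [Mil64, Theorem 3] bounds the total Betti number of a subset of $\mathbf R^m$ defined by weak inequalities of total degree $d$ by $\frac12(d+2)(d+1)^{m-1}$. Apply this to the four compact sets, and use (T1). QED

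For a fixed number of constraints this bound is polynomial in $n$. Applying Milnor's theorem directly in the primal variables would give an exponent of order $n^2$.

## Appendix A. Proof of Lemma 3.2

Call the set in the lemma $A$, and regard $P$ as an inner product on $\mathbf F^n$. Choose a maximal chain

$$0=V_0\subset V_1\subset\dots\subset V_r=\mathbf F^n$$

of $Y$-invariant subspaces. Say that $V_j$ *reduces* $Y$ if its $P$-orthogonal complement is also invariant. If $Y_P$ is normal, every invariant subspace reduces $Y$.

Let $A_j$ consist of those $P\in A$ for which $V_j$ is the first subspace that does not reduce $Y$. If all the $V_j$ reduce $Y$, then $Y$ is the orthogonal direct sum of its restrictions to the spaces $V_j\cap V_{j-1}^\perp$. Let $A'_j$ consist of those remaining $P\in A$ for which the $j$th restriction is the first that is not normal. The sets $A_1,\dots,A_r,A'_1,\dots,A_r'$ partition $A$, and each is open in the complement of its predecessors. By (T1), it suffices to show that each is negligible.

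Let $P\in A_j$. Multiply the inner product on $V_j$ by $\theta^2$, with $\theta>0$, keeping $V_j^\perp$ and the inner product on it fixed. This does not change the orthogonal complements of $V_1,\dots,V_j$. In an orthonormal basis, the matrix of $Y$ becomes

$$\begin{bmatrix}Y_{11}&\theta Y_{12}\\0&Y_{22}\end{bmatrix},\qquad Y_{12}\ne0.$$

As a function of $\theta\in\mathbf R$, the value of $\Psi$ at this matrix is even, closed and convex, with bounded sublevel sets. So the set of $\theta>0$ for which the new inner product lies in $A_j$ is an interval $(0,\theta_0]$. These intervals are the nonempty fibers of the continuous map on $A_j$ that normalizes the scale of the inner product on $V_j$. By (T2), $A_j$ is negligible.

The set $A'_j$ is empty unless $\mathbf F=\mathbf R$ and $V_j/V_{j-1}$ has dimension two. In that case, fix a basis of the quotient in which $Y$ acts as

$$\begin{bmatrix}a&b\\-b&a\end{bmatrix},\qquad b\ne0.$$

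An inner product is specified by the orthogonal complements of the $V_i$ and by the induced inner products on the quotients $V_i/V_{i-1}$. On $A_j'$, the $j$th of these is uniquely of the form $\gamma e^{sH}$, with $\gamma>0$, $s>0$, and $H$ symmetric with eigenvalues $\pm1$. Vary $s$ and keep all the other data fixed. In an orthonormal basis, only the $j$th block of $Y$ changes, and it equals

$$\begin{bmatrix}a&be^s\\-be^{-s}&a\end{bmatrix}.$$

The blocks for $s$ and $-s$ are orthogonally similar. By Lemma 2.1 and the boundedness of sublevel sets, the set of $s\in\mathbf R$ with $\Psi\le c$ is therefore a compact interval symmetric about zero. So the continuous map on $A'_j$ that forgets $s$ has nonempty fibers of the form $(0,s_0]$, and $A'_j$ is negligible by (T2). QED

## References

[AL12] A. Agrachev and A. Lerario. Systems of quadratic inequalities. *Proceedings of the London Mathematical Society*, 105:622–660, 2012.

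[Bar97] A.I. Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. *Mathematische Zeitschrift*, 225:231–244, 1997.

[BBC25] H.T. Bùi, M.N. Bùi, and C. Clason. Convex analysis in spectral decomposition systems. arXiv:2503.14981, 2025.

[BE15] J.V. Burke and J. Eaton. Variational analysis of convexly generated spectral max functions. arXiv:1511.03687, 2015.

[BLO01] J.V. Burke, A.S. Lewis, and M.L. Overton. Optimal stability and eigenvalue multiplicity. *Foundations of Computational Mathematics*, 1:205–225, 2001.

[BO01] J.V. Burke and M.L. Overton. Variational analysis of non-Lipschitz spectral functions. *Mathematical Programming*, 90:317–351, 2001. Numbering and sign conventions here follow the preprint of September 1999.

[Bre97] G.E. Bredon. *Sheaf Theory*. Springer, second edition, 1997.

[Bry86] J.-L. Brylinski. Transformations canoniques, dualité projective, théorie de Lefschetz, transformations de Fourier et sommes trigonométriques. *Astérisque*, 140–141:3–134, 1986.

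[CDRS25] V. Chandrasekaran, T. Duff, J.I. Rodriguez, and K. Shu. Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112, 2025.

[Dav57] C. Davis. All convex invariant functions of Hermitian matrices. *Archiv der Mathematik*, 8:276–278, 1957.

[DS98] P. D'Ancona and S. Spagnolo. Quasi-symmetrization of hyperbolic systems and propagation of the analytic regularity. *Bollettino dell'Unione Matematica Italiana*, 1-B:169–185, 1998.

[GO14] S. Grundel and M.L. Overton. Variational analysis of the spectral abscissa at a matrix with a nongeneric multiple eigenvalue. *Set-Valued and Variational Analysis*, 22:19–43, 2014.

[KN79] G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732, pages 233–243. Springer, 1979.

[KS90] M. Kashiwara and P. Schapira. *Sheaves on Manifolds*. Springer, 1990.

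[Lew96] A.S. Lewis. Convex analysis on the Hermitian matrices. *SIAM Journal on Optimization*, 6:164–177, 1996.

[Mil64] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[OW88] M.L. Overton and R.S. Womersley. On minimizing the spectral radius of a nonsymmetric matrix function: optimality conditions and duality theory. *SIAM Journal on Matrix Analysis and Applications*, 9:473–498, 1988.

[Roc70] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Spa66] E.H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
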